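# Designed Asynchrony: Belief Propagation Can Always Be Made to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether belief propagation (BP) converges depends on how its messages are scheduled, but the known guarantees require weak interactions or special structure. We ask whether a good schedule always exists. We work in the classical model of asynchronous iteration, in which the schedule also decides how recent the inputs of each update are. We prove that for every discrete graphical model with positive potentials, and for every initialization, some schedule drives all residuals of unmodified, undamped sum-product BP to zero. If the model has finitely many fixed points, as almost every model does, the messages can be made to converge to one of them. The proof rests on a new fixed point theorem for maps that contract in each argument separately, which needs neither joint contraction nor convexity. For almost every network with binary messages, and for every connected frustrated Ising model, bounded delays suffice and convergence is geometric.

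## 1 Introduction

Loopy belief propagation (Pearl, 1988) is a standard method for approximate inference, and its best known weakness is that it may never settle. On a frustrated model the only fixed point can be unstable (see Tindall et al. (2026) for a recent example), and damping does not always stabilize a fixed point (Heskes, 2002). Convergent alternatives exist, but they replace the BP update by a different computation (see Section 6).

Elidan, McGraw and Koller (2006) found that much can be gained without touching the update. Their residual schedule converged on many networks where other schedules failed. Their theory could not account for this, because it assumes a max-norm contraction, under which all reasonable schedules converge. They closed by observing that the literature on asynchronous iteration treats delays mostly as a by-product of the hardware, and that an analysis of asynchrony designed to help convergence was missing.

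In this paper we determine how much designed asynchrony can achieve. We use the model of Chazan and Miranker (1969) and Bertsekas (1983), from which Elidan et al. derive their convergence theorem. An update may read an earlier value of an input, provided that old values are eventually abandoned. We show that in this model *every* network with positive potentials has a schedule under which BP converges to its set of fixed points. There is no condition on the loops of the cluster graph, the strength or order of the interactions, the number of states, or the initial messages.

The reason is a property that BP always has. An update can amplify a simultaneous change in all its inputs, but a change that travels along a single path always dies out. We prove that this alone forces a fixed point to lie in the closure of the values that BP can compute (Section 3). That set need not be convex, so Brouwer's theorem does not apply to it directly. A local form of the argument then yields a convergent run (Section 4). For binary messages we obtain bounded delays and a geometric rate (Section 5).

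These are existence results. Our schedules depend on the instance and make use of delays, and we do not claim that they can be found efficiently.

## 2 Propagation with Delays

Consider a finite cluster graph, with at least one edge, over finite-valued variables. Cluster $s$ has a strictly positive potential $\phi_s$ over $\mathbf X_s$, and an edge between $s$ and $s'$ has a nonempty sepset $\mathbf X_{s,s'}\subseteq \mathbf X_s\cap\mathbf X_{s'}$. As usual, the edges whose sepsets contain any given variable form a forest. Factor graphs are a special case. The sum-product update is

$$\mu_{s\to s'}\;\propto\;\sum_{\mathbf X_s-\mathbf X_{s,s'}}\phi_s\prod_{r\in\mathcal N_s-\{s'\}}\mu_{r\to s}. \tag{1}$$

Index the messages by $m=0,\dots,N-1$. We represent message $m$ by its logarithm $v_m$ modulo additive constants, with norm $\max v_m-\min v_m$. The space $V$ of message vectors carries the maximum of these norms. Eq. (1) defines a map $f=(f_m)$ on $V$, and the *residual* at $v$ is $\|f(v)-v\|$.

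At each step $t$, a *schedule* chooses a set $U_t$ of messages and times $\tau_j(t)\le t$. It sets

$$v_m(t+1)=f_m\big(v_0(\tau_0(t)),\dots,v_{N-1}(\tau_{N-1}(t))\big)\qquad (m\in U_t) \tag{2}$$

and leaves the other messages unchanged. We require the standard condition of total asynchrony (Bertsekas and Tsitsiklis, 1989).

**Assumption 2.1:** Each message belongs to infinitely many $U_t$, and $\tau_j(t)\to\infty$ for each $j$.

Given a product set $R=\prod_m R_m$ with $f(R)\subseteq R$, a *section* is a map $R_j\to R_m$ obtained from $f_m$ by fixing all arguments except the $j$th at values from $R$.

**Lemma 2.2:** *For every $v(0)$ there are a compact convex product set $R\ni v(0)$ with $f(R)\subseteq R$, and constants $C\ge1$ and $0<c<1$, such that every composition of $k$ sections is $Cc^k$-Lipschitz. All fixed points of $f$ lie in $R$.*

**Proof:** Let $o_X(g)$ be the largest change in a table $g$ caused by changing only the variable $X$. For $X\in\mathbf X_{s,s'}$, Eq. (1) gives

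$$o_X(f_{s\to s'}(v))\le o_X(\log\phi_s)+\sum_{r\ne s':\,X\in \mathbf X_{r,s}}o_X(v_{r\to s}).$$

The edges carrying $X$ form a forest, so with the same range of summation we may recursively define

$$B_{s\to s',X}=o_X(v_{s\to s'}(0))+o_X(\log\phi_s)+\sum_r B_{r\to s,X}.$$

Put $R_m=\{g: o_X(g)\le B_{m,X}\text{ for all }X\text{ in the sepset}\}$. Then $R$ is compact, convex and invariant, and it contains $v(0)$ and every fixed point.

A composition of sections is constant unless it follows a non-backtracking walk. Along such a walk, each section multiplies the message by a nonnegative matrix. An entry is nonzero exactly when the two sepset assignments agree on their shared variables, and the ratios of nonzero entries are bounded uniformly over $R$. Such a matrix is nonexpansive in our norm.

A non-backtracking walk of $N$ steps cannot stay in a forest, so no variable lies in all of its sepsets. Any assignments to its first and last sepsets can therefore be joined by a sequence of consecutively agreeing assignments. The product of the $N$ matrices is thus strictly positive, with ratios of entries at most some constant $\kappa$. By Birkhoff (1957), such a matrix contracts our norm by the factor $(\kappa-1)/(\kappa+1)$. Splitting a composition into blocks of $N$ sections completes the proof. ∎

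We also record what holds for typical potentials. Here "almost every" refers to Lebesgue measure on the tables $\theta_s=\log\phi_s$. We call the network *binary* if each sepset is a single binary variable. Its messages are then real log-odds.

**Lemma 2.3:** *For almost every $\theta$, there are finitely many fixed points, and $I-Df$ is invertible at each. In a binary network we also have, for almost every $\theta$, that $\partial_jf_m\ne0$ at each fixed point whenever $j$ is an input of $m$.*

**Proof:** We show that $0$ is a regular value of $(\theta,v)\mapsto f_\theta(v)-v$. At a fixed point, the cluster beliefs $b_s\propto\phi_s\prod_r\mu_{r\to s}$ are positive and agree on sepsets. Represent a covector that annihilates the image of the derivative by mean-zero functions $\lambda_m$ on the sepsets, using the inner products given by the beliefs.

Adding a sepset function $g$ to $v_{r\to s}$ and subtracting it from $\theta_s$ changes only the components $r\to s$ and $s\to r$, each by $-g$. Hence $\lambda_{r\to s}=-\lambda_{s\to r}$. Perturbing $\theta_s$ by $h$ changes component $s\to s'$ at rate $\mathbb E_{b_s}[h\mid\mathbf X_{s,s'}]$. Hence $\sum_{s'}\lambda_{s\to s'}=0$ as a function of $\mathbf X_s$. If some $\lambda_m$ depended on a variable $X$, the edges on which this happens would form a nonempty forest, and the last identity would fail at a leaf. So $\lambda=0$.

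The pairs $(\theta,v)$ with $f_\theta(v)=v$ therefore form a manifold of the same dimension as $\theta$. Sard's theorem, applied to its projection onto $\theta$, gives invertibility almost everywhere. Compactness then gives finiteness.

In a binary network, $\partial_jf_m=1$ if the two messages concern the same variable. Otherwise it vanishes exactly when their variables are uncorrelated under $b_s$. By changing $\phi_s$ we can vary this covariance at a nonzero rate while preserving all single-variable marginals of $b_s$, and $v$ remains a fixed point. Zero covariance thus defines a hypersurface in the manifold, whose projection is a null set. ∎

## 3 Fixed Points of Path Contractions

Define $F:R^N\to R$ by

$$F(v^0,\dots,v^{N-1})=f(v^0_0,\dots,v^{N-1}_{N-1}).$$

Applying $F$ to previously computed vectors is one step of Eq. (2), and $F(v,\dots,v)=f(v)$. An *expression* is a finite $N$-ary tree with $F$ at its internal nodes and points of $R$ at its leaves. Lemma 2.2 says that $F$ is a *path contraction*:

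$$\text{moving one leaf at depth }k\text{ by }\delta\text{ moves the value of an expression by at most }Cc^k\delta. \tag{3}$$

This section uses only Eq. (3), for an arbitrary $N$-ary map with $N\ge2$ on a compact subset $R$ of a finite-dimensional normed space $V$.

**Theorem 3.1:** *Let $F$ be a path contraction. Every nonempty compact $Y\subseteq R$ with $F(Y^N)\subseteq Y$ contains a point $z$ with $F(z,\dots,z)=z$.*

The idea is to represent a point outside $Y$ by a step function with values in $Y$, whose jumps measure the distance to $Y$. We arrange many copies of the fixed point equation so that each jump travels along only one path, and hence shrinks. Passing from a point to a step function costs a constant factor, so we do it rarely.

### 3.1 Unrolling the Equation

**Lemma 3.2:** *There is a constant $K\ge1$, depending only on $V$, with the following property. Every nonempty compact $Y\subset V$ has a family of step functions $\beta_p:[0,1)\to Y$, continuous in $p\in V$ for the $L^1$ norm, such that*

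$$\sup_u\|\beta_p(u)-p\|\le K\operatorname{dist}(p,Y),\qquad \operatorname{Var}(\beta_p)\le K\operatorname{dist}(p,Y).$$

Here $\operatorname{Var}$ is total variation. We call such a family a *blend* of $Y$.

**Proof:** The Whitney decomposition (Stein, 1970, Chapter VI) gives a locally finite continuous partition of unity $(\varphi_i)_{i\ge1}$ on $V-Y$, points $a_i\in Y$, and a constant $K_0\ge1$ depending only on $V$. At most $K_0$ of the $\varphi_i$ are nonzero at any $p$, and $\varphi_i(p)>0$ implies $\|a_i-p\|\le K_0\operatorname{dist}(p,Y)$. Let $\beta_p$ take the values $a_1,a_2,\dots$ on consecutive intervals of lengths $\varphi_1(p),\varphi_2(p),\dots$. For $p\in Y$ let $\beta_p\equiv p$. Both bounds hold with $K=2K_0^2$. Continuity follows from local finiteness off $Y$, and from the first bound on $Y$. ∎

Fix an integer $S\ge1$ with $4KCc^S\le\frac12$. The next lemma, a form of the marker construction of Krieger (1982), tells us where to cut the computation tree.

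**Lemma 3.3:** *There are integers $L,A$ and a nonempty set $E$ of words of length $L$ over $\{0,\dots,N-1\}$ such that:*

*(a) in any string, two occurrences of words from $E$ start more than $S$ positions apart;*

*(b) for each $n$, at most $A$ strings of length $n$ contain no word from $E$.*

**Proof:** Let $\ell=2S+1$ and $L=\ell+2S$. A *block* is a word of length $\ell$, and it is *periodic* if it has a period at most $S$. Order the blocks linearly, with the nonperiodic ones first. Put a word in $E$ if its central block is nonperiodic and is least among its $2S+1$ blocks.

If two words from $E$ start $i\le S$ positions apart, their central blocks are equal. That block then has period $i$, a contradiction. This proves (a).

Let $H=SN^\ell$. Suppose a string has a nonperiodic block with at least $H$ letters on each side. Moving repeatedly to a smaller block within distance $S$, we reach the center of a word from $E$. So if a string avoids $E$, then after deleting $H$ letters at each end all its blocks are periodic.

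Suppose $b_0\cdots b_{\ell-1}$ has period $i\le S$ and $b_1\cdots b_\ell$ has period $j\le S$. Then $b_\ell=b_{\ell-j}=b_{\ell-j-i}=b_{\ell-i}$. The shortened string is therefore determined by its first block. This proves (b) with $A=N^{2H+\ell}$, and (b) implies $E\neq\emptyset$. ∎

Write $u\in[0,1)$ in base $N$, and let $I_w$ be the half-open interval of points whose expansion begins with the word $w$. A point is *marked* if it lies in $I_w$ for some $w\in E$. The *children* of $u$ are the points $u_a=(a+u)/N$, obtained by prepending a digit $a$.

Let $T(u)$ be the tree in which we expand the root $u$ into its children, and then keep expanding every unmarked node. Its shape depends only on the first $L$ digits of $u$. By Lemma 3.3(b), at most $A$ nodes are expanded at each depth.

Let $y$ be a step function from the marked points to $R$. Truncate $T(u)$ at depth $k\ge1$. Give each marked leaf its $y$-value and fill the remaining leaves with arbitrary points of $R$. By Eq. (3), the filling affects the value of this expression by at most $ACc^k\operatorname{diam}R$. A deeper truncation amounts to a particular filling. The values therefore converge uniformly, as $k\to\infty$, to a limit $\hat y(u)$ that does not depend on the filling.

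Extend $y$ to the unmarked points by $y=\hat y$. Then

$$\hat y(u)=F\big(y(u_0),\dots,y(u_{N-1})\big)\quad\text{for all }u. \tag{4}$$

Put $\Lambda=NAC/(1-c)$. There are at most $NA$ nodes at each depth. Thus moving *every* leaf of one of these expressions by at most $\delta$ moves its value, and that of each subexpression, by at most $\Lambda\delta$. In particular, $F$ is $\Lambda$-Lipschitz.

Write $\operatorname{osc}(g,I)$ for the diameter of $g(I)$.

**Lemma 3.4:** $\displaystyle\sum_{w\in E}\operatorname{osc}(\hat y,I_w)\le Cc^S\sum_{w\in E}\operatorname{Var}(y,I_w).$

**Proof:** Let $w\in E$ and $u\in I_w$. A marked leaf of $T(u)$ is obtained by prepending some string $\sigma$ to $u$. Its depth $|\sigma|$ exceeds $S$ by Lemma 3.3(a). As $u$ ranges over $I_w$, this leaf ranges over $I_{\sigma w}$. Changing the leaves one at a time and passing to the limit gives

$$\operatorname{osc}(\hat y,I_w)\le Cc^S\sum_\sigma\operatorname{osc}(y,I_{\sigma w}).$$

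For a point of $I_{\sigma w}$, the number $|\sigma|$ is the least positive offset at which a word from $E$ begins in its expansion. The point therefore determines the pair $(\sigma,w)$. So the intervals $I_{\sigma w}$ are pairwise disjoint, and each lies in a marked interval. Summing over $w$ proves the claim. ∎

### 3.2 From Brouwer's Theorem to a Fixed Point

Given a blend $\beta$ of $Y\subseteq R$, we define a map $\Psi_\beta:V^E\to V^E$. For $p=(p_w)_{w\in E}$, let $y$ on $I_w$ be $\beta_{p_w}$ rescaled to that interval. Then $\Psi_\beta(p)_w$ is the mean of $\hat y$ over $I_w$.

The mean of each truncation depends continuously on $y$ in $L^1$, and the truncations converge uniformly. Hence $\Psi_\beta$ is continuous. It maps into $(\operatorname{conv}R)^E$, so it has a fixed point by Brouwer's theorem. The next lemma identifies these fixed points, with a tolerance that we will need later.

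**Lemma 3.5:** *There is a constant $C'$, independent of $Y$ and $\eta$, for which the following holds. Let $Y\subseteq R$ be nonempty and compact, $\eta\ge0$, $p\in V^E$ and $\delta_w=\operatorname{dist}(p_w,Y)$. Let $y$ be a step function from the marked points to $Y$. Suppose that for each $w\in E$:*

*(i) $\operatorname{Var}(y,I_w)$ and $\sup_{I_w}\|y-p_w\|$ are at most $4K(\delta_w+\eta)$;*

*(ii) $\hat y$ is within distance $\eta$ of $Y$ throughout $I_w$;*

*(iii) $p_w$ is the mean of $\hat y$ over $I_w$.*

*Then some $v\in Y$ satisfies $\|f(v)-v\|\le C'\eta$ and $\|p_w-v\|\le C'\eta$ for all $w$.*

**Proof:** Let $o_w=\operatorname{osc}(\hat y,I_w)$. By (iii), $\|\hat y-p_w\|\le o_w$ on $I_w$, so (ii) gives $\delta_w\le o_w+\eta$. By Lemma 3.4, (i) and the choice of $S$,

$$\sum_w o_w\le\tfrac12\sum_w(\delta_w+\eta)\le\tfrac12\sum_w o_w+|E|\eta.$$

Thus all $o_w$ and $\delta_w$ are $O(\eta)$. On each marked $I_w$, both $y$ and $\hat y$ are then within $O(\eta)$ of $p_w$. Consequently $\|y-\hat y\|=O(\eta)$ on all of $[0,1)$.

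Let $\omega_i$ be the largest oscillation of $y$ on an interval $I_w$ with $|w|=i$. We claim that $\omega_L=O(\eta)$. For marked intervals this was just shown. Two points of an unmarked interval have trees of the same shape, and corresponding leaves lie in the same marked interval. The claim follows from the Lipschitz bound $\Lambda$.

If two points share their first $i-1$ digits, their corresponding children share $i$ digits. Eq. (4) therefore gives

$$\omega_{i-1}\le\Lambda\omega_i+O(\eta).$$

After $L$ applications we get $\omega_0=O(\eta)$, so $y$ is nearly constant on $[0,1)$. Take $v=y(u)$ for any marked $u$. Then $v\in Y$, and every $p_w$ is within $O(\eta)$ of $v$. By Eq. (4), $f(v)$ is within $\Lambda\omega_0$ of $\hat y(u)$, and hence within $O(\eta)$ of $v$. ∎

**Proof of Theorem 3.1:** Take a blend $\beta$ of $Y$ and a fixed point of $\Psi_\beta$. Filling the truncated trees with points of $Y$ shows that $\hat y$ takes values in $Y$. Apply Lemma 3.5 with $\eta=0$. ∎

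## 4 Designing a Convergent Schedule

We can now state the main result. The averages in Section 3 occur only in the analysis. Every message in the run below is an initial value or an output of Eq. (1).

**Theorem 4.1:** *Consider undamped sum-product BP on any cluster graph with positive potentials, from any positive initial messages.*

*(a) There is a schedule satisfying Assumption 2.1 under which the distance from $v(t)$ to the set of fixed points tends to zero. In particular, the residual tends to zero.*

*(b) If there are finitely many fixed points, as holds for almost every choice of potentials, the schedule can be chosen so that $v(t)$ converges to one of them.*

*(c) If each sepset has at most $q$ joint states, then for each $\varepsilon\in(0,\frac12)$ some schedule reaches residual $\varepsilon$ in $O(\varepsilon^{1-q}\log(1/\varepsilon))$ steps. The implied constant depends on the model and the initial messages.*

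Theorem 3.1 already shows that BP can come arbitrarily close to a fixed point. For convergence, it must be able to come closer still without moving away in between. We track this with the Brouwer degree, using its existence, excision, additivity and homotopy properties (Deimling, 1985).

For a compact set $Z$, define the bounded open set

$$\Omega_\rho(Z)=\{p\in V^E:\text{ for some }z\in Z,\ \|p_w-z\|<\rho\text{ for all }w\}.$$

Let $Y\subseteq R$ be compact, let $Z\subseteq Y$ be a nonempty compact set of fixed points of $f$, and let $r>0$. We call $(Y,Z,r)$ *essential* if:

- **(E1)** $F(v^0,\dots,v^{N-1})\in Y$ whenever all the arguments lie in $Y$ and in one open ball $B(z,r)$ with $z\in Z$.
- **(E2)** Every fixed point in $Y$ at distance less than $r$ from $Z$ belongs to $Z$.
- **(E3)** For some blend $\beta$ of $Y$, the degree of $\mathrm{id}-\Psi_\beta$ on $\Omega_\rho(Z)$ at $0$ is defined and nonzero for all small $\rho$.

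Property (E1) has the following consequence, for any $z\in Z$:

$$\text{if }y\text{ maps the marked points into }Y\cap B(z,r/\Lambda),\text{ then }\hat y\text{ takes values in }Y. \tag{5}$$

To see this, fill the truncated trees with the value of $y$ at a marked point. An expression with all leaves equal to $z$ has value $z$. So every subexpression has its value in $B(z,r)$, and by induction in $Y$.

**Lemma 4.2:** *Let $(Y,Z,r)$ be essential, let $G$ be a dense subset of $Y$, and let $0<r'\le r$. There is a finite $P\subseteq G$ with the following property. Let $G'$ be generated from $P$ by repeatedly applying $F$ to tuples that lie in one ball $B(z,r')$ with $z\in Z$, and let $Y'$ be the closure of $G'$. Then $(Y',Z\cap Y',r')$ is essential.*

**Proof:** Let $\beta$ be the blend in (E3). Choose $\rho$ small enough for (E3), with $\Lambda(2K+1)\rho<r'$. The compact set

$$\{v\in Y:\rho/2\le\operatorname{dist}(v,Z)\le2\rho\}$$

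has no fixed point by (E2), so the residual on it is at least some $\gamma>0$. Choose $0<\eta\le\rho$ with $C'\eta<\min(\gamma,\rho/2)$. Let $P\subseteq G$ be a finite set within distance $\eta$ of every point of $Y$.

By (E1), $Y'\subseteq Y$. By construction and continuity, $Y'$ has the closure property (E1) for all balls $B(z,r')$ with $z\in Z$. Moreover, $\operatorname{dist}(\cdot,Y')\le\operatorname{dist}(\cdot,Y)+\eta$.

Take a blend $\beta'$ of $Y'$. For $\lambda\in[0,1]$, let $\beta^\lambda_p$ equal $\beta'_p$ on $[0,\lambda)$ and $\beta_p$ on $[\lambda,1)$. The maps $\Psi_{\beta^\lambda}$, defined as before, form a homotopy from $\Psi_\beta$ to $\Psi_{\beta'}$.

Suppose $p\in\overline{\Omega_\rho(Z)}$ is fixed by $\Psi_{\beta^\lambda}$, and choose $z\in Z$ within $\rho$ of every $p_w$. Then $\delta_w=\operatorname{dist}(p_w,Y)\le\rho$. On $I_w$, the values of $y$ lie in $Y$ and within $K(\delta_w+\eta)$ of $p_w$. Counting the jump at the splice, their variation is at most $4K(\delta_w+\eta)$. They also lie within $(2K+1)\rho<r'/\Lambda$ of $z$, so $\hat y$ takes values in $Y$ by Eq. (5).

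Lemma 3.5 now gives a point $v\in Y$ with residual less than $\gamma$ and within $\rho/2$ of every $p_w$. If $p$ were on the boundary of $\Omega_\rho(Z)$, then $\operatorname{dist}(v,Z)$ would lie between $\rho/2$ and $2\rho$, contradicting the choice of $\gamma$. So the homotopy has no fixed point on the boundary, and $\mathrm{id}-\Psi_{\beta'}$ has nonzero degree on $\Omega_\rho(Z)$.

For $\lambda=1$, the values of $y$ at marked points lie in $Y'$, and the argument for Eq. (5) puts $\hat y$ in $Y'$ as well. Apply Lemma 3.5 to $Y'$ with tolerance zero. Every fixed point of $\Psi_{\beta'}$ in $\overline{\Omega_\rho(Z)}$ then has the form $(v,\dots,v)$, with $v\in Y'$ fixed by $f$. By (E2), $v\in Z\cap Y'$. This set is therefore nonempty, and excision gives (E3) for the new triple. Property (E2) is inherited. ∎

**Proof of Theorem 4.1:** *Parts (a) and (b).* Let $G_0$ be the set generated from $P_0=\{v(0)\}$ by $F$, and let $Y_0$ be its closure. Take a blend $\beta$ of $Y_0$. By Lemma 3.5, all fixed points of $\Psi_\beta$ have the form $(z,\dots,z)$, with $z\in Y_0$ fixed by $f$. Since $\Psi_\beta$ has bounded range, $\mathrm{id}-\Psi_\beta$ has degree one on a large ball.

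For (a), let $Z_0$ be the set of all fixed points in $Y_0$. For (b), use additivity to choose a single one with nonzero local degree, and let $Z_0$ consist of that point. In both cases $(Y_0,Z_0,r_0)$ is essential for some $r_0>0$.

Apply Lemma 4.2 repeatedly with $r_k=2^{-k}r_0$. We obtain finite sets $P_k\subseteq G_{k-1}$, generated sets $G_k$, and essential triples $(Y_k,Z_k,r_k)$ with $Z_k\subseteq Z_0$.

Stage $k$ of the run computes $P_{k+1}$ from $P_k$. It takes finitely many applications of $F$, each a step of Eq. (2) that updates all messages. For $k\ge1$, all inputs in this stage are within $r_k$ of $Z_0$, and all outputs are within $\Lambda r_k$ of $Z_0$.

If the run ever reaches an exact fixed point, we continue synchronously and are done. Suppose it does not. Each $P_k$ with $k\ge1$ contains a point within $r_k$ of $Z_0$, since otherwise $Y_k=P_k$ would miss $Z_0$. The run is therefore infinite, and $\operatorname{dist}(v(t),Z_0)\to0$. Each $v(t)$ has positive distance from $Z_0$, so it is read in only finitely many stages. Hence $\tau_j(t)\to\infty$, as Assumption 2.1 requires.

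*Part (c).* Given a small $\eta>0$, choose $k=O(\log(1/\eta))$ with $ACc^k\operatorname{diam}R\le\eta$. We maintain finite sets $Q_m$ of computed values of message $m$, starting from $Q_m=\{v_m(0)\}$. Put $Y=\prod_mQ_m$. Any point of $Y$ can serve as a leaf, because $F$ reads only one coordinate of each argument.

Suppose some tree $T(u)$, truncated at depth $k$ and given leaves in $Y$, has a value whose $m$th coordinate is farther than $\eta$ from $Q_m$. Compute this value, in at most $Ak$ steps, and add the coordinate to $Q_m$. Each $Q_m$ is an $\eta$-separated subset of a bounded set of dimension at most $q-1$. The process therefore stops after $O(\eta^{1-q})$ additions.

Now take a blend $\beta$ of the final $Y$ and a fixed point of $\Psi_\beta$. The function $\hat y$ stays within $2\eta$ of $Y$, so Lemma 3.5 gives $v\in Y$ with residual at most $2C'\eta$. One more step produces $f(v)$, whose residual is at most $2\Lambda C'\eta$. Take $\eta$ proportional to $\varepsilon$. ∎

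**Example 4.3:** The strict inequality $c<1$ is needed, and the theorem fails for max-product. Take three spins in a triangle, with potentials $e^{Jxx'}$, $J<0$ and no fields. Across an edge, max-product sends a log-odds $h$ with $|h|\le2|J|$ to $-h$. If all messages start at $|J|$, they remain in $\{\pm|J|\}$ under every schedule. Three sign reversals around the triangle cannot be consistent, so the residual is always $2|J|$. ∎

## 5 Binary Networks

The delays in Theorem 4.1 may be unbounded. With binary messages, and factors of any order, we can use bisection. A *round* below consists of at most $2N$ steps and updates every message.

**Lemma 5.1:** *Let $z$ be any fixed point of a binary network. Suppose each message $m$ has already taken values $a_m\le z_m\le b_m$. Then the run can be continued so that after $k$ rounds*

$$\|v-z\|\le Cc^k\max_m(b_m-a_m).$$

*After the first round, all delays are at most $4N$.*

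**Proof:** In each argument, $f_m$ has the form $h\mapsto\log\frac{\alpha e^h+\alpha'}{\gamma e^h+\gamma'}$ with nonnegative coefficients. This function is constant or strictly monotone. So the extremes of $f_m$ on the box $\prod_j[a_j,b_j]$ occur at corners.

The box contains $z$, so $f_m\le z_m$ at one corner and $f_m\ge z_m$ at another. Walking between them one coordinate at a time, we find two adjacent corners whose values enclose $z_m$. Compute these two values, and let them be the new bracket of $m$. Doing so for every $m$ is one round, and it reads only the brackets of the previous round.

The endpoints of a new bracket are the images of the endpoints of an old bracket under a single section. Lemma 2.2 therefore bounds the width after $k$ rounds. ∎

The fixed point $z$ need not be stable. It remains to find the brackets. We represent an Ising model with one cluster per spin and one per interaction $e^{J_{ij}x_ix_j}$, where $J_{ij}\ne0$. It is *frustrated* if some cycle has an odd number of negative couplings. The random grids of Elidan et al. (2006) are frustrated with overwhelming probability.

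**Theorem 5.2:** *In each case below, and from every initialization, undamped BP has a schedule with bounded delays under which it converges geometrically to a fixed point. After a finite initial segment, the delays are at most $4N$.*

*(a) Any binary network, for almost every choice of potentials.*

*(b) Any connected frustrated Ising model, with arbitrary fields. The error after $k$ rounds is $O(\vartheta^{k/2})$, where $\vartheta=\max_{ij}\tanh|J_{ij}|$.*

**Proof:** Treat each component separately, and delete leaves repeatedly to obtain its *core*. After $N$ synchronous steps, the messages directed from the deleted trees toward the core are constant, and we absorb them into the potentials. Messages directed away from the core do not affect it. Updated once per round in outward order, they converge at the rate of the core.

If the core is empty or a single cycle, synchronous BP converges by Lemma 2.2. Otherwise the dependency graph of the core messages is strongly connected. This is the irreducibility of non-backtracking walks on a connected graph of minimum degree at least two that is not a cycle (Kotani and Sunada, 2000). We restrict attention to the core, which in case (a) inherits the conclusions of Lemma 2.3.

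Let $Q_m$ be the set of all values that finite schedules can give to message $m$. Choose a fixed point $z$ in the closure of $\prod_m Q_m$. In case (a), take the limit of the run constructed for Theorem 4.1(b). In case (b), use Theorem 3.1. In both cases $\partial_jf_m(z)\ne0$ for every input $j$ of $m$.

Say that $m$ *has side* $\epsilon\in\{\pm1\}$ if $\epsilon(g-z_m)\ge0$ for all $g\in Q_m$. The section of $f_m$ through $z$ in an input $j$ is strictly monotone, and it maps $Q_j$ into $\overline{Q_m}$. So if $m$ has side $\epsilon$, then $j$ has side $\epsilon\operatorname{sgn}\partial_jf_m(z)$. By strong connectivity, either no message has a side or every message does. If none does, we compute brackets and apply Lemma 5.1. Assume from now on that every message has a side.

In case (b), going around a frustrated cycle shows that some message has both sides. Then all do, so $Q_m=\{z_m\}$ for all $m$, and Lemma 5.1 again applies. The stated rate holds because sections alternate between spin clusters, where they are 1-Lipschitz, and interaction clusters, where they are $\vartheta$-Lipschitz.

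In case (a), consider the run $v(t)\to z$. Suppose first that $v_m(t)=z_m$ infinitely often for some $m$. Near $z$, any deviation of an input moves $f_m$ strictly toward the side of $m$. So at all late such times, the inputs read by $m$ equal their values in $z$. The property thus passes to the inputs of $m$, and hence to all messages. Then $z_m\in Q_m$ for all $m$, and Lemma 5.1 applies.

Otherwise each $m$ has a unique side $\epsilon_m$, and $e_m(t)=\epsilon_m(v_m(t)-z_m)$ is positive for all large $t$. The matrix $(\epsilon_m\epsilon_j\partial_jf_m(z))$ is nonnegative, irreducible and similar to $Df(z)$. By Lemma 2.3, its Perron root is not 1.

Suppose the root exceeds 1, with eigenvector $\pi>0$. In the coordinates $e$, the map $f$ preserves order in a small box around $0$, and it sends $\xi\pi$ to a vector at least $\xi\pi$ for all small $\xi>0$. Choose $t_0$ after which $e(t)$ is positive and in this box. Choose $t_1\ge t_0$ after which no time before $t_0$ is read. For small $\xi$ we have $e(t)\ge\xi\pi$ on $[t_0,t_1]$, and by induction at all later times. This contradicts $v(t)\to z$.

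Hence $Df(z)$ has spectral radius less than 1. We follow the run until it is close enough to $z$ and then switch to synchronous BP, which converges geometrically. ∎

## 6 Discussion and Future Work

We showed that in the classical asynchronous model, every network with positive potentials admits a schedule that takes undamped BP to its fixed points. For binary messages this typically needs only bounded delays. On a frustrated Ising model the eventual rate is set by the strongest single coupling, regardless of degrees and loops.

Earlier convergence theorems for BP restrict the model. Ihler et al. (2005) and Mooij and Kappen (2005) require weak interactions, and Koehler (2019) treats ferromagnets. The methods of Yuille (2001) and Welling and Teh (2001) converge much more generally, and Shin (2012) gives a polynomial-time scheme for sparse binary models with bounded potentials. These methods optimize the Bethe free energy with different updates. Work on informed schedules after Elidan et al. (2006), such as Sutton and McCallum (2007) and Aksenov et al. (2020), improves their cost and parallelism but gives no convergence guarantee on general graphs.

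The classical theory of asynchronous iteration asks when *all* schedules converge. For a linear map with matrix $M$, Chazan and Miranker (1969) showed that this happens exactly when $|M|$ has spectral radius less than one. Theorem 4.1 concerns when *some* schedule converges, and its proof applies to any path contraction on a compact finite-dimensional product set. Similarly, the fixed point theorem of Prešić (1965) for $N$-ary maps requires the Lipschitz constants of the arguments to sum to less than one. Theorem 3.1 shows that on compact finite-dimensional sets, existence needs only that each constant be less than one. The device of forcing a Brouwer fixed point into a compact set by contracting the distance to it comes from asymptotic fixed point theory (Frum-Ketkov, 1967).

Several questions remain. We do not know whether bounded delays suffice for nonbinary messages, or whether convergence to a single point can always be arranged when there are infinitely many fixed points. The constants in Theorem 4.1(c) are very large, and the bisection rule uses the fixed point that it approaches. The practical challenge is to find a rule, as simple as the residual rule, that chooses which stored value to read as well as which message to send.
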